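# Second order asymptotic analysis: how far the calculus extends

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second order asymptotic functions of convex functions obey rules for sums, maxima and compositions with linear maps. We determine how far these rules extend to compositions $h\circ g$, where $g$ is convex, and the convex function $h$ is increasing, with respect to a closed convex cone $P\subsetneq\mathbb R^m$. For finite-valued data, a second order chain rule exists if and only if the dual cone of $P$ is facially exposed. In that case we give an explicit formula, which also holds for extended-valued data under a relative interior condition. For every $P$ and every $k\ge2$, we find exactly how many asymptotic orders of $h$ are needed, in the finite-valued case, to determine the first $k$ orders of $h\circ g$. For $k=2$ this number can be as large as $m$, even with semialgebraic data. We also obtain a sharp intersection rule, free of qualification conditions, for finitely many closed convex sets with a common point.

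**Key words.** Second order asymptotic function; second order asymptotic cone; chain rule; facially exposed cone; Helly's theorem.

## 1 Introduction

Asymptotic cones and functions owe much of their usefulness to their calculus: the behavior at infinity of a compound convex function can be read from that of its parts [1, Section 2.6], [11, Section 9]. Second order versions of these notions were introduced by Hadjisavvas and Luc [6]. Flores-Bazán, Hadjisavvas and Lara [4] developed the convex case and gave rules for sums, maxima, compositions with linear maps and finite intersections, all under relative interior conditions. The theory was carried further in [5, 8], in particular towards quasiconvex optimization. We know of no second order rule for a general convex composition, and of no lower bound on the information that such a rule requires.

Sums, maxima and linear substitutions are instances of one operation. Let $P\subsetneq\mathbb R^m$ be a closed convex cone, $g$ a $P$-convex map and $h$ a $P$-increasing convex function. Then $h\circ g$ is convex. Denote by $N_k(P)$ the number of asymptotic orders of $h$ that must be known in order to determine the first $k$ orders of $h\circ g$, for finite-valued $g$ and $h$ (Definition 2.2). One has $N_1(P)=1$ for every cone, and a second order chain rule exists precisely when $N_2(P)=2$.

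The answer depends on the faces $F$ of the dual cone $Q$ of $P$. Let $d(F)$ be the least number of successive supporting hyperplanes needed to cut $Q$ down to $F$. Our main result, Theorem 4.5, states that for $k\ge2$,

$$N_k(P)=1+\max\Big\{\min(k-1,\dim Q),\ \max_F\big[d(F)+\min(k-2,\dim F)\big]\Big\}.\tag{1}$$

Thus a second order chain rule exists if and only if every face of $Q$ is exposed. This covers the componentwise, Lorentz and Löwner orders, for which Theorem 3.6 gives the rule explicitly. The exponential cone requires third order information, and a moment cone in $\mathbb R^m$ requires order $m$. The lower bounds hold even if $g$ is known completely.

One may also try to improve the calculus by removing its relative interior conditions. For intersections, [4, Remark 3.11] shows that the condition cannot simply be deleted. We prove that, for finitely many closed convex sets in $\mathbb R^n$ with a common point, it can be deleted if the sets are taken $n-1$ at a time. For $n\ge3$, taking them $n-2$ at a time is not enough.

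Several of our tools are borrowed. Iterated directions at infinity, and the reduction of a convex function along them, are central to the astral theory of Dudík, Schapire and Telgarsky [3]. The journal version of [4] represents the second order asymptotic function as the first order one of another convex function. Proposition 3.1 combines these ideas, and we claim no originality for it. Proposition 3.4 is a form of the known formula for the conjugate of a composition; see [2]. The number $d(F)$ is a singularity degree in the sense of facial reduction; see [12]. Helly-type theorems for intersections containing cones or flats appear in [7, 10].

Section 2 fixes the notation. Section 3 proves the chain rule and the upper bound in (1), and Section 4 proves the lower bound. Section 5 treats intersections. Statements of [4] are numbered as in its preprint version.

## 2 Basic definitions

The closed unit ball is $\mathbb B$, and $\delta_K$ is the indicator function of $K$. A *string* is a finite, possibly empty, sequence of vectors $\mathbf u=(u_1,\dots,u_r)$. Its length is $|\mathbf u|=r$.

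**Definition 2.1** *Let $\emptyset\ne K\subseteq\mathbb R^n$ and $\mathbf u=(u_1,\dots,u_{k-1})$. The cone $K^{\infty k}[\mathbf u]$ consists of those $v$ for which there are $x_j\in K$ and positive numbers $t_{1j},\dots,t_{kj}$ with*

$$t_{kj}\to+\infty,\qquad \frac{t_{ij}}{t_{i+1,j}}\to+\infty\ \ (i<k),\qquad \frac{x_j-\sum_{i<k}t_{ij}u_i}{t_{kj}}\to v.$$

*Let $\varphi$ be proper and convex. If the numbers $\alpha_i=\varphi^{\infty i}(u_1,\dots,u_{i-1};u_i)$, $i<k$, are defined and finite, then $\varphi^{\infty k}(\mathbf u;\cdot)$ is defined by*

$$\operatorname{epi}\varphi^{\infty k}(\mathbf u;\cdot)=(\operatorname{epi}\varphi)^{\infty k}[(u_1,\alpha_1),\dots,(u_{k-1},\alpha_{k-1})].$$

The proof of Proposition 3.1 shows that the right-hand side is an epigraph. For $k=1$ we recover $K^\infty$ and $\varphi^\infty$, and for $k=2$ the notions of [4, 6]. Two functions *agree up to order $N$* if, for each $k\le N$, their asymptotic functions of order $k$ are defined for the same strings and coincide.

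We write $B_\varphi=\operatorname{dom}\varphi^*$, where $\varphi^*$ is the conjugate. The support function of a set $B$ is $\sigma_B$, with $\sigma_\emptyset=-\infty$, and we put

$$B[w]=\{y\in B:\langle y,w\rangle=\sigma_B(w)\},\qquad B[w_1,\dots,w_r]=B[w_1]\cdots[w_r].$$

These sets are relatively closed in $B$ and may be empty. The empty string gives $B$ itself. Strings are added termwise, after zeros are appended to the shorter one.

Throughout, $P\subsetneq\mathbb R^m$ is a closed convex cone and

$$Q=\{y:\langle y,p\rangle\ge0\text{ for all }p\in P\}.$$

A *face* of $Q$ is a nonempty convex cone $F\subseteq Q$ such that $y,y'\in Q$ and $y+y'\in F$ imply $y,y'\in F$. It satisfies $F=Q\cap\operatorname{span}F$, so it is closed. Its *depth* is

$$d(F)=\min\{|\mathbf w|:F=Q[\mathbf w]\}.$$

A face strictly larger than $F$ has a nontrivial supporting hyperplane containing $F$. Hence $d(F)\le\dim Q-\dim F$. The face is *exposed* if $d(F)\le1$, that is, if $F=Q\cap p^\perp$ for some $p\in P$. The cone $Q$ is *facially exposed* if all its faces are exposed.

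Let $X\subseteq\mathbb R^n$ be nonempty and convex, and let $g:X\to\mathbb R^m$. For $y\in Q$ put $g_y=\langle y,g\rangle$ on $X$ and $g_y=+\infty$ elsewhere. The map $g$ is *$P$-convex* if every $g_y$ is convex. A proper convex function $h$ on $\mathbb R^m$ is *$P$-increasing* if $h(z)\le h(z+p)$ for all $z$ and all $p\in P$. In that case $B_h\subseteq Q$. The composition $h\circ g$ is extended by $+\infty$ outside $X$.

**Definition 2.2** *The number $N_k(P)$ is the least $N\ge1$ with the following property, for all $n$. Let $g,\tilde g:\mathbb R^n\to\mathbb R^m$ be $P$-convex, with $g_y$ and $\tilde g_y$ agreeing up to order $k$ for every $y\in Q$. Let $h,\tilde h:\mathbb R^m\to\mathbb R$ be convex and $P$-increasing, and agree up to order $N$. Then $h\circ g$ and $\tilde h\circ\tilde g$ agree up to order $k$.*

## 3 The chain rule

We first describe asymptotic functions through the domain of the conjugate. We then follow this description through a composition.

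### 3.1 Preliminary results

**Proposition 3.1** *Let $\varphi$ be proper and convex, and let $|\mathbf u|=k-1$.*

(a) *If $B_\varphi[\mathbf u]\ne\emptyset$, then $\varphi^{\infty k}(\mathbf u;\cdot)$ is defined and equals $\sigma_{B_\varphi[\mathbf u]}$.*

(b) *If $\varphi^{\infty k}(\mathbf u;\cdot)$ is defined and $B_\varphi[\mathbf u]=\emptyset$, then it equals $-\infty$ on $(\operatorname{dom}\varphi+\operatorname{span}\mathbf u)^\infty$ and $+\infty$ elsewhere.*

**Proof.** For $k=1$ this is [11, Theorem 13.3], applied to the closure of $\varphi$. Let $k\ge2$. By induction, $\varphi^{\infty k}(\mathbf u;\cdot)$ is defined exactly when the numbers $\sigma_{B_\varphi[u_1,\dots,u_{i-1}]}(u_i)$, $i<k$, are finite, and these numbers are then the $\alpha_i$. In particular, it is defined when $B_\varphi[\mathbf u]\neq\emptyset$.

Assume that it is defined. Put $K=K_0=\operatorname{epi}\varphi$, $\hat u_i=(u_i,\alpha_i)$ and $K_i=K_{i-1}+\mathbb R\hat u_i$. Definition 2.1 gives $K^{\infty i}[\hat u_1,\dots,\hat u_{i-1}]\subseteq K_{i-1}^\infty$ for $i\le k$. Hence $\hat u_i\in K_{i-1}^\infty$ for $i<k$.

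For the reverse inclusion we iterate the argument of [4, Proposition 3.4]. Recall that $\operatorname{ri}C+C^\infty\subseteq\operatorname{ri}C$ for convex $C$. If $x\in\operatorname{ri}K$, $\hat v\in K_{k-1}^\infty$ and $t_k>0$, then

$$x+t_k\hat v\in\operatorname{ri}K_{k-1}=\operatorname{ri}K_{k-2}+\mathbb R\hat u_{k-1}.$$

Therefore $x+t_k\hat v+t_{k-1}\hat u_{k-1}\in\operatorname{ri}K_{k-2}$ for all large $t_{k-1}$. Continuing, we reach a point of $K$, with all ratios $t_i/t_{i+1}$ as large as we wish. Thus $K^{\infty k}[\hat u_1,\dots,\hat u_{k-1}]=K_{k-1}^\infty$.

The set $K_{k-1}$ has the same closure as the epigraph of the convex function

$$\psi(x)=\inf_{t\in\mathbb R^{k-1}}\Big\{\varphi\Big(x+\sum t_iu_i\Big)-\sum t_i\alpha_i\Big\}.$$

Since $\psi^*(\xi)=\varphi^*(\xi)+\sup_t\sum t_i(\alpha_i-\langle\xi,u_i\rangle)$, we have $\operatorname{dom}\psi^*=B_\varphi[\mathbf u]$. If this set is nonempty, then $\psi$ is proper and the case $k=1$ gives (a). Otherwise $\psi$ is improper, so it equals $-\infty$ on $\operatorname{ri}\operatorname{dom}\psi$ [11, Theorem 7.2]. The closure of its epigraph is then $\overline{\operatorname{dom}\psi}\times\mathbb R$, which gives (b). ■

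In particular, $B_\varphi[\mathbf u]\ne\emptyset$ if and only if $\varphi^{\infty k}(\mathbf u;0)$ is defined and equals $0$. The following consequence is immediate.

**Corollary 3.2** *If two proper convex functions $\varphi,\tilde\varphi$ agree up to order $N$, then $B_\varphi[\mathbf w]$ and $B_{\tilde\varphi}[\mathbf w]$ have the same closure whenever $|\mathbf w|\le N-1$. The converse holds for finite-valued functions.*

The next lemma extends to strings the familiar fact that an intersection of exposed faces is exposed.

**Lemma 3.3** *Let $B,\tilde B\subseteq Q$, and let $\mathbf w,\mathbf p$ be strings with $B[\mathbf w]\cap Q[\mathbf p]\ne\emptyset$.*

(a) *$B[\mathbf w]\cap Q[\mathbf p]=B[\mathbf w+\mathbf p]$.*

(b) *If $B[\mathbf z]$ and $\tilde B[\mathbf z]$ have the same closure for $\mathbf z=\mathbf w$ and for $\mathbf z=\mathbf w+\mathbf p$, then $\tilde B[\mathbf w]\cap Q[\mathbf p]\ne\emptyset$.*

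**Proof.** (a) Take $y_0$ in the intersection, and put $C_i=B[w_1,\dots,w_i]\cap Q[p_1,\dots,p_i]$, so that $C_0=B$. On $C_{i-1}$, both $\langle\cdot,w_i\rangle$ and $\langle\cdot,p_i\rangle$ are maximized at $y_0$. Their sum is therefore maximized exactly where both take the same values as at $y_0$. This says that $C_{i-1}[w_i+p_i]=C_i$.

(b) By (a), the set $\tilde B[\mathbf w+\mathbf p]$ is nonempty and lies in $\tilde B\cap\overline{B[\mathbf w]}\cap Q[\mathbf p]$. Moreover, $\tilde B\cap\overline{B[\mathbf w]}=\tilde B\cap\overline{\tilde B[\mathbf w]}=\tilde B[\mathbf w]$. ■

For the rest of this section, $g:X\to\mathbb R^m$ is $P$-convex, $h$ is proper, convex and $P$-increasing, and $f=h\circ g$. We write $A_y=\operatorname{dom}g_y^*$ and assume that

$$g(\operatorname{ri}X)\cap\operatorname{ri}\operatorname{dom}h\ne\emptyset.\tag{2}$$

This condition is automatic for finite-valued $h$.

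**Proposition 3.4** *Under (2), $B_f=\bigcup_{y\in B_h}A_y$.*

**Proof.** The set $W=\{(x,z):x\in X,\ z\in g(x)+P\}$ is convex, and $f(x)=\inf_z\{h(z)+\delta_W(x,z)\}$. Choose $x_0\in\operatorname{ri}X$ with $g(x_0)\in\operatorname{ri}\operatorname{dom}h$. Since $\operatorname{dom}h-P\subseteq\operatorname{dom}h$, we have $g(x_0)+p\in\operatorname{ri}\operatorname{dom}h$ for small $p\in\operatorname{ri}P$. Also $(x_0,g(x_0)+p)\in\operatorname{ri}W$, by [11, Theorem 6.8]. The formula for the conjugate of a sum [11, Theorem 16.4] now gives

$$f^*(\xi)=\min_y\{h^*(y)+\sigma_W(\xi,-y)\}.$$

Finally, $\sigma_W(\xi,-y)=g_y^*(\xi)$ for $y\in Q$, and $B_h\subseteq Q$. ■

We next collect the asymptotic data of $g$. For $|\mathbf u|=k-1$ and $v\in\mathbb R^n$, set

$$\begin{aligned}
G(\mathbf u,v)&=\{y\in Q:\ g_y^{\infty k}(\mathbf u;v)\text{ is defined and finite}\},\\
F(\mathbf u)&=G(\mathbf u,0)=\{y\in Q:\ A_y[\mathbf u]\ne\emptyset\},\\
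g^{\infty k}(\mathbf u;v)&=\{b\in\mathbb R^m:\ \langle y,b\rangle=g_y^{\infty k}(\mathbf u;v)\text{ for all }y\in G(\mathbf u,v)\}.
\end{aligned}$$

For the empty string, $F(\mathbf u)=Q$, and the last set is written $g^\infty(v)$.

**Lemma 3.5** *Suppose that $G=G(\mathbf u,v)$ is nonempty. Let $\emptyset\ne Y\subseteq F(\mathbf u)$ and $U=\bigcup_{y\in Y}A_y[\mathbf u]$.*

(a) *The sets $G\subseteq F(\mathbf u)$ are faces of $Q$, and $g^{\infty k}(\mathbf u;v)$ is a translate of $G^\perp$.*

(b) *$\sigma_U(v)=\sup\{\sigma_Y(b):b\in g^{\infty k}(\mathbf u;v)\}$. This value is $+\infty$ if $Y\not\subseteq G$.*

(c) *If $Y\subseteq G$ and $b\in g^{\infty k}(\mathbf u;v)$, then $\sigma_U(v)=\sigma_Y(b)$ and*

$$U[v]=\bigcup\{A_y[\mathbf u,v]:\ y\in Y[b]\cap F(\mathbf u,v)\}.$$

**Proof.** (a) The functions $g_y$ have a common domain, so $A_{y+y'}=A_y+A_{y'}$ by [11, Theorem 16.4]. Also $A_{cy}=cA_y$ for $c>0$. Both identities pass to the sets $A_y[\mathbf u]$, where a sum with an empty term is empty. Hence $F(\mathbf u)$ is a face, and

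$$\lambda(y)=\sigma_{A_y[\mathbf u]}(v)\in\mathbb R\cup\{+\infty\}$$

is additive and positively homogeneous on it. By Proposition 3.1, $\lambda(y)=g_y^{\infty k}(\mathbf u;v)$ there, and $G=\{y\in F(\mathbf u):\lambda(y)<+\infty\}$. Thus $G$ is a face, and $\lambda|_G$ extends to a linear functional.

(b) If $y\in F(\mathbf u)\setminus G$, then $y\notin\operatorname{span}G$, so $\langle y,\cdot\rangle$ is unbounded above on $g^{\infty k}(\mathbf u;v)$. Consequently $\lambda(y)=\sup\{\langle y,b\rangle:b\in g^{\infty k}(\mathbf u;v)\}$ on all of $F(\mathbf u)$. Now take the supremum over $y\in Y$.

(c) For $y\in Y$ and $\xi\in A_y[\mathbf u]$,

$$\langle\xi,v\rangle\le\lambda(y)=\langle y,b\rangle\le\sigma_Y(b)=\sigma_U(v).$$

Equality holds throughout if and only if $\xi\in A_y[\mathbf u,v]$ and $y\in Y[b]$. ■

Taking the empty string and $Y=B_h$ gives $f^\infty(u)=\sup\{h^\infty(a):a\in g^\infty(u)\}$ for $u\in X^\infty$. In particular, $N_1(P)=1$.

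### 3.2 The case of exposed faces

The face

$$F(u)=\{y\in Q:\ g_y^\infty(u)\in\mathbb R,\ g_y^{\infty2}(u;0)=0\}$$

enters the second order rule through a vector that exposes it.

**Theorem 3.6** *Assume (2). Let $f^\infty(u)$ be finite, $v\in(\operatorname{dom}f)^{\infty2}[u]$ and $a\in g^\infty(u)$. Then $f^\infty(u)=h^\infty(a)$, and $F(u)$ is a face of $Q$. Suppose that it is exposed, say $F(u)=Q\cap p^\perp$ with $p\in P$. If*

$$h^\infty(a-p)=h^\infty(a)\quad\text{and}\quad h^{\infty2}(a-p;0)=0,\tag{3}$$

*then*

$$f^{\infty2}(u;v)=\sup_{b\in g^{\infty2}(u;v)}h^{\infty2}(a-p;b).\tag{4}$$

*If (3) fails, then $f^{\infty2}(u;v)=-\infty$.*

**Proof.** We have $u\in X^\infty$ and $v\in X^{\infty2}[u]$. Since $g_0=\delta_X$, both $G(u)$ and $G(u,v)$ contain $0$, so Lemma 3.5 applies. As $f^\infty(u)$ is finite, that lemma and Proposition 3.4 give $B_h\subseteq G(u)$, $f^\infty(u)=h^\infty(a)$ and

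$$B_f[u]=\bigcup_{y\in Y}A_y[u],\qquad Y=B_h[a]\cap F(u).$$

If $Y\ne\emptyset$, then $Y=B_h[a-p]$ by Lemma 3.3(a), and (3) follows. Conversely, under (3) there is $y\in B_h[a-p]$, and

$$h^\infty(a)=\langle y,a\rangle-\langle y,p\rangle\le\langle y,a\rangle\le h^\infty(a),$$

so $y\in Y$. Thus (3) is equivalent to $Y\ne\emptyset$.

When (3) holds, $\sigma_Y=h^{\infty2}(a-p;\cdot)$, and Lemma 3.5(b) gives (4). When it fails, $B_f[u]=\emptyset$. Since $v\in(\operatorname{dom}f+\mathbb Ru)^\infty$, Proposition 3.1(b) gives the value $-\infty$. ■

**Example 3.7** (a) In Theorem 3.6 let $P=\mathbb R^m_+$ and $g=(g_1,\dots,g_m)$. Suppose that $a_i=g_i^\infty(u)$ is finite and $g_i^{\infty2}(u;v)<+\infty$ for every $i$. Put $(p_i,b_i)=(0,g_i^{\infty2}(u;v))$ when the latter value is finite, and $(p_i,b_i)=(1,0)$ otherwise. Then (4) reads

$$f^{\infty2}(u;v)=h^{\infty2}(a-p;b).$$

For $h(z)=\sum z_i$ the theorem gives the sum rule. For $h(z)=\max z_i$ it gives

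$$f^{\infty2}(u;v)=\max\{g_i^{\infty2}(u;v):\ g_i^\infty(u)=f^\infty(u)\}.$$

The restriction to active indices is missing from the preprint statement of [4, Proposition 4.15], and it is necessary. For $g(x)=(x_1,x_2)$, $u=(1,0)$ and $v=(0,1)$, we have $f^{\infty2}(u;v)=0$ but $g_2^{\infty2}(u;v)=1$.

(b) The shift by $-p$ cannot be omitted. Let $P=\mathbb R_+$, and put $h(z)=z$ for $z\ge0$ and $h(z)=-\log(1-z)$ for $z\le0$. Take $g(x)=h(-x)$ and $u=1$. Then $a=0$, and $h^{\infty2}(a;b)=\max(b,0)\ge0$ for all $b$. However, $f(x)=-\log(1+\log(1+x))$ for $x\ge0$, so $f^{\infty2}(u;\cdot)=-\infty$.

### 3.3 The case of arbitrary cones

For $k\ge2$, let $M$ be the maximum in (1), so that the right-hand side of (1) is $M+1$.

**Proposition 3.8** *For every $k\ge2$, $N_k(P)\le M+1$.*

**Proof.** Take $g,\tilde g,h,\tilde h$ as in Definition 2.2, with $N=M+1$. Put $\tilde f=\tilde h\circ\tilde g$, $B=B_h$ and $\tilde B=B_{\tilde h}$. By Corollary 3.2,

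$$\overline{B[\mathbf w]}=\overline{\tilde B[\mathbf w]}\qquad\text{whenever }|\mathbf w|\le M.\tag{5}$$

Fix $u_1,\dots,u_{k-1}$. The faces $F_i=F(u_1,\dots,u_i)$ and $G_i=G(u_1,\dots,u_i)$ are the same for $g$ and $\tilde g$. So is the set $g^{\infty i}(u_1,\dots,u_{i-1};u_i)$, in which we choose a vector $b_i$. Put $F_0=Q$, $Y_0=B$ and

$$Y_i=\begin{cases}Y_{i-1}[b_i]\cap F_i,&\text{if }Y_{i-1}\subseteq G_i,\\ \emptyset,&\text{otherwise.}\end{cases}$$

Define $\tilde Y_i$ likewise, starting from $\tilde B$. Proposition 3.4 and Lemma 3.5 give

$$B_f[u_1,\dots,u_i]=\bigcup_{y\in Y_i}A_y[u_1,\dots,u_i],\tag{6}$$

and the corresponding identity for $\tilde f$.

We claim that, for each $i\le k-1$, either $Y_i$ and $\tilde Y_i$ are both empty, or they are both nonempty and have the form $B[\mathbf w]$ and $\tilde B[\mathbf w]$, where for some $j\le i$ and $s\ge0$,

$$|\mathbf w|=d(F_j)+s,\qquad s\le i-j,\qquad s+\dim Y_i\le\dim F_j.\tag{7}$$

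Observe that $d(F_j)+s\le M$ whenever $s\le\min(k-1-j,\dim F_j)$. The first term in the definition of $M$ covers $j=0$, and the second covers $j\ge1$.

For $i=0$ use the empty string. Assume the claim for $i-1$, with nonempty sets and with data $\mathbf w,j,s$. By (5), $Y_{i-1}$ and $\tilde Y_{i-1}$ have the same closure. Since $G_i$ is closed, it contains both sets or neither. In the latter case $Y_i=\tilde Y_i=\emptyset$, so suppose that it contains both.

If $\langle\cdot,b_i\rangle$ is constant on $Y_{i-1}$, put $\mathbf w'=\mathbf w$ and $s'=s$. Otherwise put $\mathbf w'=(\mathbf w,b_i)$ and $s'=s+1$. In this second case $\dim Y_{i-1}\ge1$, and $Y_{i-1}[b_i]$ is empty or has smaller dimension than $Y_{i-1}$. In both cases $s'\le\min(i-j,\dim F_j)$, so $|\mathbf w'|\le M$.

Write $F_i=Q[\mathbf p]$ with $|\mathbf p|=d(F_i)\le M$. Then

$$Y_i=B[\mathbf w']\cap Q[\mathbf p],\qquad \tilde Y_i=\tilde B[\mathbf w']\cap Q[\mathbf p].$$

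By (5) and Lemma 3.3, these sets are both empty, or they are both nonempty and equal $B[\mathbf w'+\mathbf p]$ and $\tilde B[\mathbf w'+\mathbf p]$. In the latter case (7) holds for $\mathbf w'+\mathbf p$, with the pair $(j,s')$ if $|\mathbf w'|\ge|\mathbf p|$ and with the pair $(i,0)$ otherwise. This proves the claim.

It follows that $Y_i$ and $\tilde Y_i$ have the same closure for all $i\le k-1$. By (6) and Lemma 3.5(b), the convex sets $B_f[u_1,\dots,u_i]$ and $B_{\tilde f}[u_1,\dots,u_i]$ have the same support function. Corollary 3.2 completes the proof. ■

## 4 The lower bound

An inner map can isolate any face of $Q$ using a single direction, however deep the face is. The asymptotic functions of a suitable outer function reach that face only one supporting hyperplane at a time. The lower bound comes from this difference.

### 4.1 Some preliminaries

**Proposition 4.1** *For every face $F$ of $Q$ there is a Lipschitz $P$-convex curve $\gamma:\mathbb R\to\mathbb R^m$ such that, for $y\in Q$,*

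$$\gamma_y^\infty(1)=0,\qquad\text{and}\qquad \inf\gamma_y>-\infty\iff y\in F.\tag{8}$$

*For any $P$-convex curve satisfying (8), put $g(t,x)=\gamma(t)+x$ on $\mathbb R\times\mathbb R^m$, and let $u_0=(1,0)$. Then every finite-valued $P$-increasing convex function $h$ satisfies*

$$B_{h\circ g}[u_0]=\{0\}\times(B_h\cap F).\tag{9}$$

**Proof.** If $F=Q$, take $\gamma=0$. Otherwise $C=(Q\cap\mathbb B)\setminus F$ is nonempty, convex and $\sigma$-compact. Write it as an increasing union of nonempty compact convex sets $C_j$, $j\ge1$, and fix $y_0\in\operatorname{ri}F$.

Because $F$ is a face, the compact convex set $y_0-2^{-j}C_j$ does not meet $Q$. Strong separation gives $p_j\in P$ with

$$0\le\langle y_0,p_j\rangle<2^{-j}\min_{y\in C_j}\langle y,p_j\rangle.$$

Scale $p_j$ so that the minimum equals $1$. Then $\sum_j\langle y,p_j\rangle=+\infty$ for $y\in Q\setminus F$. For $y\in F$ the series converges, since $cy_0-y\in Q$ for large $c$. Define

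$$\gamma(t)=-\sum_{j\ge1}\min\Big\{1,\frac{t}{2^j\|p_j\|}\Big\}\,p_j.$$

The $j$-th term vanishes at $0$ and is $2^{-j}$-Lipschitz. Hence $\gamma$ is well defined and Lipschitz, and dominated convergence gives $\gamma(t)/t\to0$ as $t\to+\infty$. For $y\in Q$, the function $\gamma_y$ is convex and nonincreasing, with infimum $-\sum_j\langle y,p_j\rangle$. This proves (8).

For the map $g$ we have $A_y=\operatorname{dom}\gamma_y^*\times\{y\}$. By (8), the interval $\operatorname{dom}\gamma_y^*$ has supremum $0$, and it contains $0$ exactly when $y\in F$. Now (9) follows from Proposition 3.4. ■

The outer functions will come from the following standard construction.

**Lemma 4.2** *Let $\rho:\mathbb R^m\to[0,+\infty]$ have compact sublevel sets, and let its domain $B$ be a nonempty convex subset of $Q\cap\mathbb B$. Then $h=\rho^*$ is convex, Lipschitz and $P$-increasing, and $B_h=B$.*

**Proof.** Only $B_h\subseteq B$ needs an argument. The function $h^*$ is the closed convex hull of $\rho$. By Carathéodory's theorem, each $y\in B_h$ is therefore a limit of convex combinations $\sum_{i=0}^m\lambda_{ij}y_{ij}$ of points of $B$, with $\sum_i\lambda_{ij}\rho(y_{ij})$ bounded. Pass to a subsequence along which $\lambda_{ij}\to\lambda_i$ and $y_{ij}\to y_i$. If $\lambda_i>0$, then $\rho(y_{ij})$ is bounded, so $y_i\in B$. Thus $y=\sum_{\lambda_i>0}\lambda_iy_i\in B$. ■

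For $s\ge0$, let $\Pi_s\subseteq\mathbb R^{s+1}$ be the cone of polynomials $q(\tau)$ of degree at most $s$ that are nonnegative on $[0,1]$. Its base $\Delta_s=\{q\in\Pi_s:\int_0^1q=1\}$ is compact and has dimension $s$. Put $q_s=(s+1)\tau^s$.

**Lemma 4.3** *The least length of a string $\mathbf w$ with $\Delta_s[\mathbf w]=\{q_s\}$ is $s$. Likewise, $\mathbb R_+\tau^s$ is a face of $\Pi_s$ of depth $s$.*

**Proof.** Let $V_i$ consist of the members of $\Pi_s$ divisible by $\tau^i$. For $i<s$, the coefficient of $\tau^i$ is nonnegative on $V_i$ and vanishes there exactly on $V_{i+1}$. So $s$ steps suffice in both statements.

Let $i<s$, and let $\ell$ be a linear functional that is nonnegative on $V_i$ and vanishes at $\tau^s$. For $i<l<s$ and every real $\varepsilon$, we have $\tau^{l-1}(\tau-\varepsilon)^2\in V_i$. Therefore

$$\ell(\tau^{l+1})-2\varepsilon\,\ell(\tau^l)+\varepsilon^2\ell(\tau^{l-1})\ge0,$$

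and $\ell(\tau^{l+1})=0$ forces $\ell(\tau^l)=0$. By downward induction, $\ell$ vanishes on $V_{i+1}$.

Suppose now that $\langle\cdot,w\rangle$ is maximized over $\Delta_s\cap V_i$ at $q_s$. Applying the above to $\ell(q)=\langle q_s,w\rangle\int_0^1q-\langle q,w\rangle$, we see that $\langle\cdot,w\rangle$ is constant on $\Delta_s\cap V_{i+1}$. By induction, if $q_s\in\Delta_s[\mathbf w]$ and $|\mathbf w|=i<s$, then $\Delta_s[\mathbf w]$ contains $\Delta_s\cap V_i$, which is not a singleton. For the cone, use $\ell=-\langle\cdot,w\rangle$ in the same way. ■

### 4.2 The exact order

**Proposition 4.4** *Let $F$ be a face of $Q$, let $r=d(F)$, and let $0\le s\le\dim F$ with $r+s\ge1$. There are Lipschitz $P$-increasing convex functions $h,\tilde h$ that agree up to order $r+s$, and a string $\mathbf z$ of length $s$, such that*

$$(B_h\cap F)[\mathbf z]\ne\emptyset,\qquad (B_{\tilde h}\cap F)[\mathbf z]=\emptyset.$$

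**Proof.** Place an affinely isomorphic copy $E$ of $\Delta_s$ inside $\operatorname{ri}F\cap\operatorname{int}\mathbb B$, and let $e$ be the point corresponding to $q_s$. It is an extreme point of $E$. Put

$$C=(Q\cap\mathbb B)\setminus F,\qquad B=C\cup E,\qquad \tilde B=B\setminus\{e\}.$$

An open segment joining a point of $C$ to a point of $Q\cap\mathbb B$ lies in $C$. Hence $B$ and $\tilde B$ are convex. They are nonempty because $r+s\ge1$.

Define $\rho=\tilde\rho=1/\operatorname{dist}(\cdot,F)$ on $C$. Put $\rho=0$ on $E$ and $\tilde\rho(y)=1/\|y-e\|$ on $E\setminus\{e\}$, and give both functions the value $+\infty$ at all remaining points. Their sublevel sets are compact. By Lemma 4.2, $h=\rho^*$ and $\tilde h=\tilde\rho^*$ satisfy $B_h=B$ and $B_{\tilde h}=\tilde B$.

We claim that

$$B[\mathbf w]\ne\{e\}\qquad\text{whenever }|\mathbf w|<r+s.\tag{10}$$

Assume that $e\in B[\mathbf w]$, and write $Q_i=Q[w_1,\dots,w_i]$, with $Q_0=Q$. Suppose that $Q_{i-1}$ is a face strictly containing $F$ and that $B[w_1,\dots,w_{i-1}]=B\cap Q_{i-1}$. This set is dense in $Q_{i-1}\cap\mathbb B$. So $e$ maximizes $\langle\cdot,w_i\rangle$ on $Q_{i-1}\cap\mathbb B$, and hence on $Q_{i-1}$, because $\|e\|<1$. It follows that $B[w_1,\dots,w_i]=B\cap Q_i$. Moreover, the face $Q_i$ contains $e\in\operatorname{ri}F$, so it contains $F$.

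If this process never reaches $F$, then $B[\mathbf w]$ contains points of $C$. Otherwise it first reaches $F$ at some step $i\ge r$. Then $B[\mathbf w]$ is obtained from $B\cap F=E$ by fewer than $s$ further steps, and it differs from $\{e\}$ by Lemma 4.3. This proves (10).

Removing $e$ from a convex set other than $\{e\}$ leaves a dense subset, and so does not change the support function. By (10) and induction on the length, $\tilde B[\mathbf w]=B[\mathbf w]\setminus\{e\}$ is dense in $B[\mathbf w]$ whenever $|\mathbf w|<r+s$. By Corollary 3.2, $h$ and $\tilde h$ agree up to order $r+s$.

Finally, choose $\mathbf z$ of length $s$ with $E[\mathbf z]=\{e\}$. No shorter string gives $\{e\}$, so the same induction yields $(E\setminus\{e\})[\mathbf z]=E[\mathbf z]\setminus\{e\}=\emptyset$. ■

**Theorem 4.5** *Formula (1) holds for every closed convex cone $P\subsetneq\mathbb R^m$ and every $k\ge2$. The lower bound is attained with $g=\tilde g$ and with $g,h,\tilde h$ Lipschitz. In particular,*

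$$N_2(P)=1+\max\{1,\ \max_Fd(F)\},$$

*and $N_2(P)=2$ if and only if the dual cone $Q$ is facially exposed.*

**Proof.** The upper bound is Proposition 3.8.

Let $F$ be a face and $s=\min(k-2,\dim F)$. We show that $N_k(P)>d(F)+s$. This is trivial if $d(F)+s=0$. Otherwise take $h,\tilde h,\mathbf z$ from Proposition 4.4 and $g,u_0$ from Proposition 4.1. The string

$$\mathbf u=(u_0,(0,z_1),\dots,(0,z_s))$$

has length at most $k-1$. By (9), $B_{h\circ g}[\mathbf u]\ne\emptyset$ and $B_{\tilde h\circ g}[\mathbf u]=\emptyset$. So the compositions do not agree up to order $k$, although $h$ and $\tilde h$ agree up to order $d(F)+s$.

For the remaining term of (1), apply Proposition 4.4 with $F=Q$ and $s=\min(k-1,\dim Q)$, and let $g$ be the identity. The functions $h,\tilde h$ agree up to order $s$, but not up to order $s+1\le k$. Hence $N_k(P)>s$. ■

**Remark 4.6** Suppose that $d(F)\ge2$, and take $s=0$ in Proposition 4.4. Then $h$ and $\tilde h$ agree up to order $d(F)$. Yet Proposition 3.4 and (8) show that $h\circ\gamma$ is bounded below on $\mathbb R$, while $\tilde h\circ\gamma$ is not.

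The obstruction also occurs with finite values. Since $\{0\}$ is exposed whenever it is a face, we have $F\ne\{0\}$ and may choose $e\ne0$. The two outer functions built from $E=\{e\}$ and $E=\{e/2\}$ both agree with the same $\tilde h$ up to order $d(F)$. By (9), the second order asymptotic functions of their compositions with $g$, at $u_0$, are $(t,x)\mapsto\langle e,x\rangle$ and $(t,x)\mapsto\frac12\langle e,x\rangle$.

**Example 4.7** (a) Polyhedral cones, Lorentz cones and cones of positive semidefinite matrices have facially exposed duals. For these cones the exposedness assumption of Theorem 3.6 always holds, and $N_k(P)=\min(k,\dim Q+1)$.

(b) Every nonzero face has depth at most $m-1$, so $N_2(P)\le m$ for $m\ge2$. The exponential cone in $\mathbb R^3$ is linearly isomorphic to its dual and has a nonexposed ray [9]. For this cone $N_2(P)=3$, and no second order chain rule exists.

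(c) Let $m\ge2$, and let $P$ be the convex cone generated by $\{(1,\tau,\dots,\tau^{m-1}):0\le\tau\le1\}$. Then $Q=\Pi_{m-1}$, and $F=\mathbb R_+\tau^{m-1}$ has depth $m-1$. Hence $N_2(P)=m$, the largest possible value.

Here all the data can be taken semialgebraic. The outer functions of Proposition 4.4 already are. For the curve, put $\beta_i=(2m-3-2i)/(2m)$ and

$$\gamma(t)=\Big(\frac{t^{\beta_i}}{\beta_i(\beta_i-1)}\Big)_{i=0}^{m-1}\qquad(t\ge1),$$

and continue it along its tangent line for $t\le1$. For $q\in Q$ and $t>1$ we have $\gamma_q''(t)=t^{\beta_0-2}q(t^{-1/m})\ge0$, so $\gamma$ is $P$-convex. Also $\gamma(t)/t\to0$ as $t\to+\infty$. If $q\notin F$, its lowest nonzero coefficient is positive and has an index $i\le m-2$. Since $0<\beta_i<1$, we get $\gamma_q(t)\to-\infty$. If $q\in F$, then $\gamma_q\ge0$, because $\beta_{m-1}<0$. Thus (8) holds.

## 5 Intersections without a qualification condition

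When finitely many convex sets have a common relative interior point, the second order asymptotic cone of their intersection is computed one set at a time [4, Proposition 3.10]. The next result gives the exact cost of dropping that assumption for closed sets.

**Proposition 5.1** *Let $n\ge2$, and let $\{K_i\}_{i\in I}$ be a finite nonempty family of closed convex subsets of $\mathbb R^n$ with nonempty intersection $K$. For every $u\in K^\infty$,*

$$K^{\infty2}[u]=\bigcap_{J\subseteq I,\ 1\le|J|\le n-1}\Big(\bigcap_{i\in J}K_i\Big)^{\infty2}[u].$$

*For $n\ge3$, the number $n-1$ cannot be replaced by $n-2$, even for cones.*

**Proof.** The inclusion $\subseteq$ is clear. For $u=0$ the equality is the first order rule [11, Corollary 8.3.3]. Let $u\ne0$, and let $v$ belong to the right-hand side. Since $\mathbb Ru\subseteq K^{\infty2}[u]$, we may assume that $L=\operatorname{span}\{u,v\}$ has dimension two.

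Let $R_i$ be the set of those $x$ such that $x+sv\in K_i+\mathbb Ru$ for all large $s$. It is convex, and $R_i+L=R_i$. If $1\le|J|\le n-1$, then every relative interior point of $\bigcap_{i\in J}K_i$ lies in $\bigcap_{i\in J}R_i$, by [4, Proposition 3.4]. Helly's theorem in the $(n-2)$-dimensional space $\mathbb R^n/L$ gives a point $x$ common to all the $R_i$. Each $K_i$ is closed, so $K_i+\mathbb R_+u=K_i$. Hence, for every large $s$, we have $x+sv+tu\in K$ for all large $t$. Thus $v\in K^{\infty2}[u]$.

For sharpness we extend the example of [4, Remark 3.11(b)]. Use coordinates $(x,s,t)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$. Put $\ell_i(x)=x_i$ for $i\le n-2$ and $\ell_{n-1}(x)=-\sum x_i$, and consider the closed convex cones

$$K_i=\{(x,s,t):\ t\ge0,\ \ell_i(x)\ge0,\ s^2\le t\,\ell_i(x)\},\qquad 1\le i\le n-1.$$

Their intersection is $\mathbb R_+u$, where $u=(0,0,1)$. Its second order asymptotic cone at $u$ is $\mathbb Ru$, which does not contain $v=(0,1,0)$. If $|J|\le n-2$, however, some $x$ satisfies $\ell_i(x)>0$ for all $i\in J$. Then, for every $s$, we have $(x,s,t)\in\bigcap_{i\in J}K_i$ for all large $t$. Therefore $v\in(\bigcap_{i\in J}K_i)^{\infty2}[u]$. ■

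**Conclusions.** For finite-valued data, the second order calculus extends to all convex compositions over an ordering cone exactly when the dual cone is facially exposed. For the other cones, the depths of the faces of the dual determine how many further orders are needed. For finite intersections of closed convex sets with a common point in $\mathbb R^n$, $n\ge3$, the qualification condition can be removed by treating $n-1$ sets at a time, and no fewer.
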